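# WHAT DOES A SHARED HEAD COST? NEAR-MATCHING SPECTRAL BOUNDS FOR SIDS ON COMPLETE TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gain-weighted spectral tail (GWT) scores a semantic ID (SID) by giving every code prefix its own low-rank output subspace. A generative recommender usually has one output matrix for all prefixes. We determine the worst-case cost of this sharing, up to polylogarithmic factors in the rank. For a shared head of rank $R$, the spectral tail beyond $R$ is replaced by the Gaussian distortion-rate function of the same spectrum at rate about $\log R$. The upper bound holds after relabeling the tokens of any code whose sibling probabilities have bounded ratio, with unrestricted features and prefix-specific biases. The lower bound holds simultaneously for all assignments of items to a complete $B$-ary tree, on tasks with constant predictive gain. It requires $B$ to be a power of two, a spectrum of length at most a small multiple of $B$, and $R$ below $B$ by a polylogarithmic factor. In this range, a task with zero GWT at rank $r$ can require shared rank exponential in $r$, and an error polynomially small in $R$ can become only polylogarithmically small.

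## 1 INTRODUCTION

A generative recommender selects an item by emitting its SID one token at a time (Rajput et al., 2023). At each prefix, a softmax head chooses among the children of that prefix. Anonymous (2026) measure the difficulty of this choice by the covariance spectrum of the true logits, and summarize the spectra by GWT. Their Theorem 2(b) bounds the best excess log-loss by a multiple of GWT, provided that one model realizes the optimal projection at every prefix.

Their synthetic students have a separate output matrix at each prefix. Their Amazon models share one matrix. They note that sharing constrains realizability, but do not quantify the constraint. This leads to our question: *How much of the GWT guarantee survives when the head is shared?*

A designer has three ways to compensate for sharing:

1. **More rank.** The shared head can be wider than any single prefix needs.
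2. **Relabeling.** Tokens can be renamed separately below each prefix, which can align the prefixes' subspaces without changing GWT.
3. **Regrouping.** Items can be moved to different prefixes altogether.

Unrelated subspaces with fixed labels are easily seen to defeat a shared head. Our lower bound allows all three remedies. Our upper bound uses only the first two.

We make three contributions:

- **A lower bound for every mapping.** For a prescribed spectrum, we construct a task on which every assignment to the complete tree loses at least the distortion at rate $\log R+O(\log\log N)$, up to a factor close to one. Here $N$ is the catalog size. Theorem 1(a) gives the size conditions.
- **A near-matching upper bound.** With bounded sibling ratios, one fixed zero–one head attains the distortion at rate $\log R-O(\log\log B)$ after relabeling, up to a constant. No alignment between prefixes is assumed.
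- **Explicit separations.** We evaluate the bounds for finite and power-law spectra, and give small-rank examples for a fixed tree under weak signal.

## 2 Related Work

**Softmax rank restrictions.** Yang et al. (2018), Ganea et al. (2019), and Godey et al. (2024) study one low-rank softmax with fixed output labels. Anonymous (2026) extend the spectral analysis to code trees, one parent at a time, and we use their framework. Our problem couples the parents through one matrix and optimizes over their labels.

**Shared tokens and decoding trees.** LightRNN shares output vectors across a two-level word table and optimizes the assignment of words to it (Li et al., 2016). Hou et al. (2026) derive expressiveness limits for SIDs from an assumption linking tree distance to correlation between generated probabilities. We bound log-loss directly from the rank of the head, uniformly over assignments.

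**Subspaces and permutations.** Green (2020) and Sah et al. (2021) find subspaces nearly orthogonal to an entire finite orbit, such as all permutations of a vector. We need one subspace close to some member of each of many orbits. Proposition 3(a) borrows their use of nearly orthogonal vectors at different support scales.

**Quantization and counting.** Reverse water-filling and the Shannon lower bound are classical (Cover & Thomas, 2006), as is the use of Gaussian codebooks for non-Gaussian sources (Lapidoth, 1997). Our clustering step is a finite-set variant of ellipsoid covering (Dumer et al., 2004; Even & Massoulié, 2021). Counting low-rank matrices by sign patterns follows Warren (1968) and Alon et al. (1985). What we add is the reduction, in both directions, between shared rank and quantization rate.

## 3 SHARED HEADS AND OUTPUT APPROXIMATION

### 3.1 CODES, GAINS, AND SPECTRA

A *task* is a joint law of a context $C$ and an item $Y$ in a finite catalog $\mathcal V$. Its total gain is $\mathcal I=I(Y;C)$, assumed positive. The model observes $C$, which may be a user history. Logarithms are natural unless a base is shown.

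A *code* is an injection $\phi:\mathcal V\to[B]^m$. A *parent* $p$ is a proper prefix of a codeword, and $\rho(p)$ is its probability. Let $q_p(\cdot\mid c)$ be the law of the next token on the children of $p$. The code has *sibling ratio* at most $\kappa$ if $q_p(a\mid c)\le\kappa\,q_p(a'\mid c)$ for all parents, contexts, and children.

Let $G_p$ be the mutual information between $C$ and the next token, given the prefix $p$. The chain rule gives $\sum_p\rho(p)G_p=\mathcal I$. Let $\ell_p(c)$ be the vector $\log q_p(\cdot\mid c)$, centered across children. Given $p$, it has mean $\mu_p$ and covariance $\Sigma_p$, with decreasing eigenvalues $\lambda_p=(\lambda_{p,j})_j$.

At each level, GWT takes the fraction of the $\rho$-averaged spectrum beyond index $r$. It then averages these fractions with the levels' gains as weights. Thus $\mathrm{GWT}_\phi(r)=0$ exactly when every $\Sigma_p$ has rank at most $r$.

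### 3.2 SHARED PREDICTORS AND RELABELINGS

A *shared rank-$R$ predictor* uses, at a parent $p$ on level $i$,

$$\widehat q_p(a\mid c)\propto\exp\big(b_{p,a}+\langle v_{i,a},h_p(c)\rangle\big),\qquad v_{i,a},\,h_p(c)\in\mathbb R^R,\tag{1}$$

normalized over the children of $p$. The biases and feature functions are arbitrary. The only coupling is that $v_{i,a}$ does not depend on $p$. The predictor's excess log-loss over $\mathrm H(Y\mid C)$ is

$$\sum_p\rho(p)\,\mathbb E\big[\mathrm{KL}(q_p(\cdot\mid C)\,\|\,\widehat q_p(\cdot\mid C))\mid p\big].\tag{2}$$

Write $\mathrm{Sh}_R(\phi)$ for its infimum. Write $\mathrm{App}_R(\phi)$ for the infimum when the vectors $v$ may also depend on $p$.

A *relabeling* applies a separate permutation of $[B]$ to the outgoing tokens of each parent. It preserves gains, spectra, and $\mathrm{App}_R$.

### 3.3 THE GAIN-WEIGHTED DISTORTION

For a spectrum $\lambda$ and a rate $t\ge0$, define

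$$D_\lambda(t)=\min\Big\{\sum_j\lambda_je^{-2t_j}:\ t_j\ge0,\ \sum_jt_j=t\Big\},\tag{3}$$

and put $D_\lambda(t)=D_\lambda(0)$ for $t<0$. This is the distortion-rate function of a Gaussian vector with spectrum $\lambda$, computed by reverse water-filling. The *gain-weighted distortion* is

$$\mathrm{GWD}_\phi(t)=\frac1{\mathcal I}\sum_{p:\,G_p>0}\rho(p)\,G_p\,\frac{D_{\lambda_p}(t)}{D_{\lambda_p}(0)}.\tag{4}$$

It uses the same parentwise quantities that are computed for GWT.

### 3.4 SPECTRAL BOUNDS FOR A SHARED HEAD

**Theorem 1(a) (unavoidable cost of sharing).** For each $\eta\in(0,1)$ there is a constant $M$ with the following property. Let $B\ge2$ be a power of two, $m\ge2$, and $N=B^m$. Let $R\ge1$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ sum to one. Suppose

$$MR\log^3N\le B,\qquad Mr\le B.$$

Then there is a task with $N$ items and finitely many contexts such that:

1. All probabilities $\mathbb P(y\mid c)$ are within a factor $1+\eta$ of each other, and $\mathcal I\ge1/M$.
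2. Under one bijection $\phi_0:\mathcal V\to[B]^m$, all gain is at the last level. Each last-level parent has exactly $r$ nonzero eigenvalues. After a common rescaling, the $j$th lies in $[(1-\eta)\lambda_j,(1+\eta)\lambda_j]$. Moreover, $\mathrm{GWT}_{\phi_0}(r)=\mathrm{App}_r(\phi_0)=0$.
3. **Every** bijection $\phi:\mathcal V\to[B]^m$ satisfies

$$\mathrm{Sh}_R(\phi)\ \ge\ (1-\eta)\,\mathcal I\,D_\lambda\big(\log(MR\log^3N)\big).\tag{5}$$

This bound places no floor on the fitted probabilities. It remains valid if only the last level has a restricted head.

**Theorem 1(b) (attainable error after relabeling).** Let $B\ge3$ and $1\le R\le B$. For every task and every code $\phi:\mathcal V\to[B]^m$ with sibling ratio at most $\kappa$, some relabeling $\phi'$ satisfies

$$\mathrm{Sh}_R(\phi')\ \le\ \Big(1+\frac2B\Big)\kappa^4\,\mathcal I\ \mathrm{GWD}_\phi\Big(\log\frac{R}{50\log^4B}\Big).\tag{6}$$

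The output matrix has zero–one entries, is the same at every level, and depends only on $B$ and $R$.

On the tasks of part (a), $\kappa\le1+\eta$ and $\mathrm{GWD}_{\phi_0}=(1\pm O(\eta))D_\lambda$ for small $\eta$. The two bounds therefore agree up to a factor close to one in the loss and a polylogarithmic factor in $R$. Appendices B and C contain the proofs.

## 4 THE COST OF SHARING IN EXAMPLES

### 4.1 FINITE AND POWER-LAW SPECTRA

**Corollary 2(a) (zero GWT).** Under the conditions of Theorem 1(a), there is a task with $\mathrm{GWT}_{\phi_0}(r)=0$ on which every bijection $\phi$ satisfies

$$\mathrm{Sh}_R(\phi)/\mathcal I\ge(1-\eta)\,(MR\log^3N)^{-2/r}.$$

Under the conditions of Theorem 1(b), every code with $\mathrm{GWT}_\phi(r)=0$ has a relabeling with

$$\mathrm{Sh}_R(\phi')/\mathcal I\le(1+2/B)\,\kappa^4\,(50\log^4B/R)^{2/r}.$$

Recovering half of the gain can thus require rank $\min\{e^{\Omega(r)},B\}/O(\log^3N)$, although separate heads of rank $r$ are exact. If $r/\log B\to\infty$, a shared head of rank $\lfloor B/(M\log^3N)\rfloor$ can lose a fraction $1-\eta-o(1)$ of the gain.

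**Corollary 2(b) (power laws).** Fix $\alpha>0$, $m\ge2$, and $\eta$. Let $B$ be a large power of two, and let $\log^5B\le R\le B/(M\log^3N)$. For $\lambda_j\propto j^{-1-\alpha}$, $j\le\lfloor B/M\rfloor$, the task of Theorem 1(a) has

$$\mathrm{GWT}_{\phi_0}(R)=O(R^{-\alpha}),\qquad \mathrm{App}_R(\phi_0)=O(R^{-\alpha}),\qquad\min_\phi\mathrm{Sh}_R(\phi)=\Theta\big((\log R)^{-\alpha}\big).$$

The minimum is over all bijections onto $[B]^m$.

### 4.2 SMALL RANKS ON A FIXED TREE

The next examples allow relabeling only, and their gain may be small. Let $\mathrm{kl}$ denote binary relative entropy.

**Proposition 3 (small ranks).** Fix $B\ge4$, $R\ge1$, and $\eta>0$. In each case below there are a task and a code $\phi$ of some depth, with sibling ratio at most $1+\eta$, such that every relabeling has $\mathrm{Sh}_R(\phi')\ge(f-\eta)\mathcal I$.

- **(a)** $\mathrm{GWT}_\phi(1)=0$ and $f=1-3R/\lfloor\log_4B\rfloor$.
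- **(b)** For any given $r\ge1$ and $0<x<d:=1-R/(B-1)$, we have $\mathrm{GWT}_\phi(r)=0$ and
$$f=x\Big(1-B!\,\exp\big(-\tfrac12(B-1)\,r\,\mathrm{kl}(d\,\|\,x)\big)\Big).$$

Part (a) shows that the factor $\log^4B$ in Equation (6) cannot be replaced by $o(\log B)$.

Part (b) applies at a common alphabet size. For $B=256$, $\log B!<1168$. The quantity $\frac12(B-1)r\,\mathrm{kl}(d\|x)$ exceeds 1198 for $r=R=8$, $x=0.26$, and exceeds 1226 for $r=R=32$, $x=0.51$. A code with zero GWT at the head's own rank can therefore lose more than a quarter of its gain at rank 8, or more than half at rank 32, under every relabeling.

## 5 Scope and Limitations

Theorem 1(a) concerns bijections onto a fixed complete tree, as in the controlled mapping comparison of Anonymous (2026, Section 4.3). It does not cover longer codes or larger alphabets. Some such restriction is necessary, since a shared rank-one head represents any positive law on a binary tree. The hard task depends on $R$, and it defeats all smaller ranks as well.

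Theorem 1 is informative only for large alphabets. Its upper bound uses unrestricted features and parent-specific biases, and it weakens as $\kappa$ grows.

All results concern worst-case approximation error. They do not describe training or show that real catalogs are hard. They are consistent with Theorem 2(b) of Anonymous (2026), and quantify the cost of dropping its assumption that a shared head realizes every projection.

## 6 Conclusions and Future Work

Parentwise spectra still control the error of a shared head, but much more weakly than GWT suggests. In the setting above, rank $R$ is worth about $\log R$ nats of quantization rate in the worst case. Relabeling attains this rate, and regrouping cannot substantially improve it.

The exact polylogarithmic overhead remains open. So do the benefit of unused tokens and the correct bound for unbounded sibling ratios.

# A KL Curvature and Gain

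We use a version of the curvature argument in Anonymous (2026, Appendix C.3). Let $q,\widehat q$ be laws on $n$ tokens with centered logits $\ell,\widehat\ell$. Put $\Delta=\widehat\ell-\ell$ and $q_s=\mathrm{softmax}(\ell+s\Delta)$. Taylor's formula gives

$$\mathrm{KL}(q\|\widehat q)=\int_0^1(1-s)\operatorname{Var}_{q_s}(\Delta)\,ds.$$

The *oscillation* of a vector is its maximum minus its minimum. If $\ell$ and $\widehat\ell$ have oscillation at most $\omega$, every coordinate of $q_s$ lies in $[e^{-\omega}/n,e^\omega/n]$. Since $\operatorname{Var}_{q_s}(\Delta)=\min_b\sum_aq_s(a)(\Delta_a-b)^2$,

$$\frac{e^{-\omega}}{2n}\|\Delta\|^2\le\mathrm{KL}(q\|\widehat q)\le\frac{e^\omega}{2n}\|\Delta\|^2.\tag{7}$$

At a parent with $n$ children and sibling ratio at most $\kappa$, this implies

$$\frac{\operatorname{tr}\Sigma_p}{2\kappa n}\le G_p\le\frac{\kappa\operatorname{tr}\Sigma_p}{2n}.\tag{8}$$

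For the lower bound, $G_p$ is the expected KL to the marginal child law, whose ratio is also at most $\kappa$. The mean $\mu_p$ minimizes squared error among constant logits. For the upper bound, the marginal law minimizes expected KL, so we may compare with $\mathrm{softmax}(\mu_p)$.

# B Proof of Theorem 1(a)

We give each group of items its own random point cloud. A shared head has too few parameters to store these clouds. Nearly orthogonal group signatures then limit what regrouping can achieve.

## B.1 The task

Fix a small $\gamma>0$, to be chosen from $\eta$. Throughout, $M$ is sufficiently large in terms of $\gamma$. The hypotheses give $N\ge B\ge M$.

Choose a symmetric variable $\zeta$ with variance one, bounded by an integer $L=L(\gamma)$, whose differential entropy satisfies

$$e^{2h(\zeta)}\ge2\pi e(1-\gamma).\tag{9}$$

A rescaled, truncated Gaussian suffices. Set

$$\beta=\gamma/L,\qquad n=\lceil24\gamma^{-2}\log N\rceil,\qquad k=\lceil4\gamma^{-1}\log N\rceil,\qquad t=\log(MR\log^3N).$$

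Let $K_0$ be the least power of two that is at least $24Rkn\log N$. Then $K_0=O_\gamma(R\log^3N)$, so

$$2K_0\le B,\qquad\log(28K_0/\gamma)\le t\le\log N,\qquad\log(14B/\gamma)\le\log N.\tag{10}$$

**Groups and signatures.** Items are triples $y=(g,u,\varepsilon)$ with group $g\in[N/B]$, index $u\in[B/2]$, and sign $\varepsilon=\pm1$. Fix signatures $s_g\in\{\pm1\}^n$ with

$$|\langle s_g,s_{g'}\rangle|\le\gamma n/2\qquad(g\ne g').\tag{11}$$

They exist because a random pair fails with probability at most $2e^{-n\gamma^2/8}\le2N^{-3}$.

**Item vectors.** Split $[r]$ into consecutive chunks $J_0,J_1,\dots$ of length $k$, the last possibly shorter. Put $K_J=K_0$ for $J=J_0$, and $K_J=B/2$ otherwise. For each chunk and group, draw $K_J$ vectors $\xi^J_{g,w}\in\mathbb R^J$, indexed by residues $w$ modulo $K_J$. All entries are independent copies of $\zeta$. Define $x_y\in\mathbb R^r$ by

$$x_{(g,u,\varepsilon)}|_J=\varepsilon\,\xi^J_{g,\,u\bmod K_J}.$$

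**Conditional law.** The context $(j,l,\sigma)\in[r]\times[n]\times\{\pm1\}$ has probability $\lambda_j/(2n)$. For $y$ in group $g$, set

$$e_y(j,l)=s_{g,l}\,x_{y,j},\qquad\mathbb P(y\mid j,l,\sigma)=\frac{\exp(\sigma\beta e_y(j,l))}{N Z_{g,j}},\qquad Z_{g,j}=\frac1B\sum_{y\in g}\cosh(\beta x_{y,j}).\tag{12}$$

By sign symmetry, each group has mass $B/N$ in every context. Also,

$$e^{-2\gamma}\le N\,\mathbb P(y\mid c)\le e^\gamma.\tag{13}$$

Let $\phi_0$ encode the group in its first $m-1$ tokens. These tokens have zero gain. The output vectors $x_y$ and features $\sigma\beta s_{g,l}\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector, give $\mathrm{App}_r(\phi_0)=0$.

## B.2 Spectrum and gain

Let $X_g$ be the $B\times r$ matrix of item vectors in group $g$. We claim that, with probability at least $1-N^{-3}$,

$$\|B^{-1}X_g^\top X_g-I_r\|_{\mathrm{op}}\le\gamma\quad\text{for all }g.\tag{14}$$

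Split the coordinates into $J_0$ and its complement. The two diagonal blocks are sample second-moment matrices of $K_0$ and $B/2$ independent isotropic sub-Gaussian vectors. For $K$ such vectors in dimension $d$, the error is $O_L(\sqrt{(d+z)/K})$ with probability at least $1-2e^{-z}$, provided $d+z\le K$ (Vershynin, 2018, Theorem 4.6.1).

For the off-diagonal block, condition on the $J_0$ coordinates, assuming their diagonal block has norm at most 2. A bilinear form in two fixed unit vectors is then a linear combination of independent copies of $\zeta$. Its squared coefficients sum to at most $4/B$. Hoeffding's inequality and a union bound over $1/4$-nets, with at most $9^r$ pairs, bound the block's norm by $O_L(\sqrt{(r+z)/B})$ with the same probability.

Take $z=5\log N$ and a union bound over groups. The total error is

$$O_L\Big(\sqrt{(k+\log N)/K_0}+\sqrt{(r+\log N)/B}\Big),$$

which is at most $\gamma$ for large $M$. This proves the claim.

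Under $\phi_0$, the covariance at group $g$ is $\beta^2X_g\operatorname{diag}(\lambda)X_g^\top$. On the event (14), it has rank $r$, and its $j$th eigenvalue lies between $(1-\gamma)\beta^2B\lambda_j$ and $(1+\gamma)\beta^2B\lambda_j$. Equation (8) then gives

$$\mathcal I=(1+O(\gamma))\,\beta^2/2,\tag{15}$$

with an absolute implied constant. Together with Equation (13), this proves statements 1 and 2 on that event.

## B.3 From log-loss to a finite family

For arrays indexed by $(j,l)$, use the norm $\|z\|_\lambda^2=n^{-1}\sum_{j,l}\lambda_jz(j,l)^2$.

Fix any bijection $\phi$ and any shared predictor. Write $\phi(y)=(p,a)$, where $p$ is a last-level parent, and put $\widetilde P(y\mid c)=\mathbb P(p\mid c)\,\widehat q_p(a\mid c)$. The last-level part of Equation (2) equals

$$\mathbb E_C\sum_y\mathbb P(y\mid C)\big(e^{\Delta_y(C)}-1-\Delta_y(C)\big),\qquad\Delta_y(c)=\log\frac{\widetilde P(y\mid c)}{\mathbb P(y\mid c)}.$$

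Define

$$W_{(p,a)}(j,l)=\frac1{2\beta}\log\frac{\widetilde P(y\mid j,l,+)}{\widetilde P(y\mid j,l,-)}.$$

The bias cancels in this ratio. The parent mass and softmax normalizer do not depend on $a$. Hence $W$, viewed as a matrix with rows $a$ and columns $(p,j,l)$, has rank at most $R+1$. Moreover,

$$\tfrac12\big(\Delta_y(j,l,+)-\Delta_y(j,l,-)\big)=\beta\big(W_{\phi(y)}(j,l)-e_y(j,l)\big).$$

The function $\psi(z)=e^{-|z|}-1+|z|$ is even, convex, and increasing in $|z|$. It satisfies

$$\tfrac12z^2e^{-|z|}\le\psi(z)\le e^z-1-z.$$

Equation (13) and convexity over the two signs bound the loss below by

$$\frac{e^{-2\gamma}}{Nn}\sum_{y,j,l}\lambda_j\,\psi\big(\beta(W_{\phi(y)}(j,l)-e_y(j,l))\big).$$

Let $W'$ be $W$ clipped entrywise to $[-L,L]$. Clipping cannot increase any term, and afterwards each argument of $\psi$ has magnitude at most $2\gamma$. Therefore

$$\text{excess loss}\ \ge\ e^{-4\gamma}\,\frac{\beta^2}2\cdot\frac1N\sum_y\|e_y-W'_{\phi(y)}\|_\lambda^2.\tag{16}$$

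For a chunk $J$, take all matrices of rank at most $R+1$ with rows $a$ and columns $(p,j,l)$, $j\in J$. Clip their entries and round them down to multiples of $N^{-2}$. Call the resulting finite family $\mathcal F_J$. It does not depend on the item vectors.

We count it with Warren's theorem in the following form (Alon, 1995): if $u\ge v$, then $u$ real polynomials of degree at most $d$ in $v$ variables have at most $(8edu/v)^v$ sign patterns in $\{-,0,+\}^u$.

The entries of a low-rank factorization are quadratic in at most $(R+1)(B+knN/B)\le v:=4RknN/B$ variables. Here we used $B\le N/B$. The rounded matrix is determined by at most $u:=Nkn(2LN^2+1)$ threshold comparisons. For large $M$, we have $v\le u$ and $16eu\le N^6$. Thus

$$\log|\mathcal F_J|\le6v\log N\le K_0N/B.\tag{17}$$

## B.4 No assignment fits the random vectors

Define

$$\mathcal E_J=\min_{\Theta\in\mathcal F_J}\ \min_\phi\ \frac1N\sum_y\big\|e_y|_J-\Theta_{\phi(y)}\big\|_\lambda^2.$$

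**Lemma 4.** $\mathbb E\,\mathcal E_J\ge(1-\gamma)^2D_{\lambda|_J}\big(\log(28K_J/\gamma)\big)$.

**Proof.** Drop $J$ from the notation. Let $\Pi_g$ be the orthogonal projection onto arrays of the form $(x_js_{g,l})_{j,l}$. Assign to each array $z$ the list

$$\mathcal L(z)=\{g:\|\Pi_gz\|_\lambda^2>\gamma\|z\|_\lambda^2\}.$$

By Equation (11) and the row-sum bound for the Gram matrix, $\sum_{g\in\mathcal L(z)}\Pi_g$ has norm at most $1+\gamma|\mathcal L(z)|/2$. Hence $\gamma|\mathcal L(z)|\le1+\gamma|\mathcal L(z)|/2$, so $|\mathcal L(z)|\le2/\gamma$.

Let $(\Theta,\phi)$ attain $\mathcal E_J$, with ties broken in a fixed order. It is a function of $\xi$. Independently of $\xi$, draw a uniform item $y$. Let $\mathsf G,\mathsf U,\mathsf S$ be its group, its index modulo $K$, and its sign. Put

$$X=\xi_{\mathsf G,\mathsf U},\qquad O=(\Theta,\mathsf G,\mathsf S),\qquad V=\begin{cases}\phi(y),&\mathsf G\in\mathcal L(\Theta_{\phi(y)}),\\ \bot,&\text{otherwise.}\end{cases}$$

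*Information in the head.* The $KN/B$ vectors $\xi_{g,w}$ are independent, and $X$ is independent of $(\mathsf G,\mathsf U,\mathsf S)$. By Equation (17),

$$I(X;O)\le I(X;\Theta\mid\mathsf G,\mathsf U,\mathsf S)=\frac B{KN}\sum_{g,w}I(\xi_{g,w};\Theta)\le\frac B{KN}\log|\mathcal F_J|\le1.$$

*Information in the assignment.* Let $n_g$ count the leaves $v$ with $g\in\mathcal L(\Theta_v)$. Since $\sum_gn_g\le2N/\gamma$, we have $\mathbb E\,n_{\mathsf G}\le2B/\gamma$. Define a subprobability $Q(\cdot\mid O)$ with mass $1/2$ at $\bot$ and mass $1/(2n_{\mathsf G})$ at each leaf counted by $n_{\mathsf G}$.

Given $(\xi,\mathsf G,\mathsf U,\mathsf S)$, the item is uniform among $B/(2K)$ choices. Because $\phi$ is injective, each leaf has conditional probability at most $2K/B$. The variational upper bound on mutual information and Jensen's inequality give

$$I(X;V\mid O)\le\mathbb E\log\frac{\mathbb P(V\mid\xi,\mathsf G,\mathsf U,\mathsf S)}{Q(V\mid O)}\le\mathbb E\log\Big(2+\frac{4Kn_{\mathsf G}}B\Big)\le\log\frac{10K}\gamma.$$

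Consequently $I(X;O,V)\le\log(28K/\gamma)$.

*Reconstruction.* Define a function $\widehat X$ of $(O,V)$ by

$$\widehat X_j=\frac{\mathsf S}n\sum_ls_{\mathsf G,l}\,\Theta_V(j,l)\quad\text{if }V\ne\bot,\qquad\widehat X=0\quad\text{otherwise.}$$

Write $z=\Theta_{\phi(y)}$. If $V\ne\bot$, applying $\Pi_{\mathsf G}$ gives $\|e_y-z\|_\lambda^2\ge\sum_j\lambda_j(X_j-\widehat X_j)^2$. If $V=\bot$, then

$$\|e_y-z\|_\lambda^2\ge\|e_y\|_\lambda^2-2\sqrt\gamma\,\|e_y\|_\lambda\|z\|_\lambda+\|z\|_\lambda^2\ge(1-\gamma)\sum_j\lambda_jX_j^2.$$

Thus $\mathbb E\,\mathcal E_J\ge(1-\gamma)\sum_j\lambda_j\mathbb E(X_j-\widehat X_j)^2$.

Put $t_j=I(X_j;O,V)$. Independence of the coordinates gives $\sum_jt_j\le I(X;O,V)$. The Gaussian maximum-entropy inequality and Equation (9) give

$$\mathbb E(X_j-\widehat X_j)^2\ge\frac{e^{2h(X_j\mid O,V)}}{2\pi e}\ge(1-\gamma)e^{-2t_j}.$$

The lemma follows from Equation (3). □

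## B.5 Combining the chunks

Let $A=D_{\lambda|_{J_0}}(t)$ and $T=\sum_{j>k}\lambda_j$, so that $D_\lambda(t)\le A+T$. We claim

$$A+\sum_{i\ge1}D_{\lambda|_{J_i}}(\log N)\ge(1-\gamma)(A+T).\tag{18}$$

This is immediate if $r\le k$. Otherwise, $e^{-2z}\ge1-2z$ gives $A\ge(k-2t)\lambda_k\ge k\lambda_k/2$, and also

$$D_{\lambda|_J}(\log N)\ge\sum_{j\in J}\lambda_j-2\log N\max_{j\in J}\lambda_j.$$

The maxima over $J_1,J_2,\dots$ sum to at most $\lambda_k+T/k\le2(A+T)/k$. Since $4\log N/k\le\gamma$, Equation (18) follows.

Put $\mathcal E=\sum_J\mathcal E_J$. Lemma 4 and Equations (10) and (18) give $\mathbb E\,\mathcal E\ge(1-\gamma)^3D_\lambda(t)$. The zero array shows that $\mathcal E\le L^2$, while $D_\lambda(t)\ge e^{-2t}\ge N^{-2}$. The failure event of Equation (14) therefore contributes at most $L^2N^{-3}\le\gamma D_\lambda(t)$ to this expectation. Fix a realization satisfying Equation (14) with $\mathcal E\ge(1-4\gamma)D_\lambda(t)$.

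For any code and predictor, rounding $W'$ changes the root mean squared error by at most $N^{-2}$. Each chunk of the rounded array belongs to $\mathcal F_J$. Equations (15) and (16) yield

$$\mathrm{Sh}_R(\phi)\ge e^{-4\gamma}\frac{\beta^2}2\big(\sqrt{1-4\gamma}-N^{-1}\big)^2D_\lambda(t)\ge(1-O(\gamma))\,\mathcal I\,D_\lambda(t).$$

Taking $\gamma$ to be a sufficiently small multiple of $\eta$ completes the proof. □

# C Proof of Theorem 1(b)

We cluster the children of each parent, then pack the clusters into token blocks that are fixed in advance.

## C.1 A measure for drawing cluster centers

Fix finite $t_j\ge0$ with sum $t>0$, and put $\|x\|_*^2=\sum_je^{-2t_j}x_j^2$. Let $g$ be standard Gaussian and $Z_j=\sqrt{e^{2t_j}-1}\,g_j$. Define

$$\nu(E)=\int_0^\infty\mathbb P(\sigma Z\in E)\,\frac{d\sigma}\sigma.$$

Since $Z\ne0$ almost surely, an annulus with radii $a<b$ has measure $\log(b/a)$.

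**Lemma 5.** If $\|x\|_*<\|x\|$, the Euclidean ball with center $x$ and radius $\|x\|_*$ has $\nu$-measure at least $e^{-t}/(2(3+2t))$.

**Proof.** Let $\Gamma=\operatorname{diag}(1-e^{-2t_j})$. Substituting $g_j=e^{-t_j}h_j$ shows that, for $F\ge0$ and standard Gaussian $h$,

$$\mathbb EF(Z)=e^{-t}\,\mathbb E\big[e^{h^\top\Gamma h/2}F(\Gamma^{1/2}h)\big].$$

Put $w=\|\Gamma^{1/2}x\|>0$ and $u=\Gamma^{1/2}x/w$. Decompose $h=su+h_\perp$ with $h_\perp\perp u$. Since $\|x\|_*^2=\|x\|^2-w^2$, the point $\sigma\Gamma^{1/2}h$ lies in the ball exactly when

$$(w/\sigma-s)^2\le Q:=s^2-h^\top\Gamma h.$$

For $s,Q>0$, this set of $\sigma$ has $d\sigma/\sigma$-measure $\int_{s-\sqrt Q}^{s+\sqrt Q}dy/y\ge2\sqrt Q/s$. The ball therefore has measure at least

$$e^{-t}\,\mathbb E_{h_\perp}\int_{s>0,\ Q>0}\frac{e^{-Q/2}}{\sqrt{2\pi}}\,\frac{2\sqrt Q}s\,ds.$$

Write $Q=as^2-2bs-v$, where $a=1-u^\top\Gamma u>0$, $b=u^\top\Gamma h_\perp$, and $v=h_\perp^\top\Gamma h_\perp$. If $b\le0$, then $Q$ increases from $-v$ to infinity on $s>0$, and $sQ'(s)\le2(Q+v)$. The inner integral is then at least

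$$\int_0^\infty\frac{\sqrt Q\,e^{-Q/2}}{\sqrt{2\pi}}\,\frac{dQ}{Q+v}=\mathbb E\frac1{\chi_3^2+v}\ge\frac1{3+v}.$$

Replacing $h_\perp$ by $-h_\perp$ preserves $v$ and negates $b$. Restricting to $b\le0$ thus costs at most a factor two. Finally, $\mathbb Ev\le\operatorname{tr}\Gamma\le2t$, and Jensen's inequality gives the claim. □

**Lemma 6.** Let $B\ge3$, $0<t\le\log B$, and let $K\ge42e^t\log^3B$ be an integer. Consider at most $B$ points $x_a$ with $\sum_ax_{a,j}^2=\lambda_j$. They can be assigned centers $z(a)$, taking at most $K$ values, such that

$$\sum_a\|x_a-z(a)\|^2\le(1+2/B)\,D_\lambda(t).$$

**Proof.** The case $\lambda=0$ is trivial, so rescale to $\sum_j\lambda_j=1$. Choose the $t_j$ optimally in Equation (3). Then $\sum_a\|x_a\|_*^2=D_\lambda(t)\ge B^{-2}$.

Assign the center $0$ when $\|x_a\|\le\|x_a\|_*+B^{-3}$. For every other point, the ball of Lemma 5 lies in the annulus with radii $B^{-3}$ and $2$. This annulus has measure at most $4\log B$. A draw from $\nu$, normalized on the annulus, hits the ball with probability at least $e^{-t}/(40\log^2B)$.

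After $K-1>40e^t\log^3B$ independent draws, the expected number of missed balls is less than one. Some choice of centers therefore has $\|x_a-z(a)\|\le\|x_a\|_*+B^{-3}$ for all $a$. By Minkowski's inequality, the total error is at most $(1+B^{-3/2})^2D_\lambda(t)\le(1+2/B)D_\lambda(t)$. □

## C.2 Token blocks that fit every clustering

**Lemma 7.** For every integer $K\ge1$, there is a partition of $[B]$ into at most $K\log B+1$ blocks with the following property. Any set of at most $B$ children, divided into at most $K$ clusters, can be labeled injectively so that no block meets two clusters.

**Proof.** When $n$ tokens remain, make the next block of size $\lceil n/K\rceil$. After $i$ blocks, at most $Be^{-i/K}$ tokens remain, which gives the count.

Add dummy children to one cluster until there are $B$ children. Fill the blocks in order. When $n$ children remain, some cluster contains at least $\lceil n/K\rceil$ of them, enough to fill the next block. Then discard the dummies. □

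## C.3 The predictor

Let $t=\log(R/(50\log^4B))$. If $t\le0$, predict the marginal child law at each parent. This has loss $\mathcal I$ and satisfies Equation (6).

Otherwise, $t\le\log B$ and $K=\lfloor(R-1)/\log B\rfloor\ge42e^t\log^3B$. Lemma 7 gives at most $R$ blocks. Use their indicator vectors as the columns of the output matrix.

Fix a parent with $n$ children. Let $w_j$ be orthonormal eigenvectors of $\Sigma_p$, and represent child $a$ by $x_a=(\sqrt{\lambda_{p,j}}\,w_{j,a})_j$. These points have Gram matrix $\Sigma_p$. Cluster them by Lemma 6 and label them by Lemma 7.

Let $\Pi$ average a vector over the children in each block. The centered logits

$$\widehat\ell_p(c)=\mu_p+\Pi(\ell_p(c)-\mu_p)$$

have the form in Equation (1). Each block lies in one cluster, and its mean is at least as good as that cluster's center. Hence

$$\mathbb E\big[\|\ell_p-\widehat\ell_p\|^2\mid p\big]=\operatorname{tr}((I-\Pi)\Sigma_p)\le\sum_a\|x_a-z(a)\|^2\le(1+2/B)D_{\lambda_p}(t).$$

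Averaging does not increase oscillation, so $\widehat\ell_p(c)$ has oscillation at most $3\log\kappa$. By Equations (7) and (8), the expected KL at this parent is at most

$$(1+2/B)\frac{\kappa^3}{2n}D_{\lambda_p}(t)\le(1+2/B)\,\kappa^4\,G_p\,\frac{D_{\lambda_p}(t)}{D_{\lambda_p}(0)}.$$

Parents with $\Sigma_p=0$ are predicted exactly. Summing with weights $\rho(p)$ proves Equation (6). □

# D Proofs for the Examples

## D.1 Proof of Corollary 2

For a normalized spectrum with at most $r$ nonzero entries, equal rates give $D_\lambda(t)\le e^{-2t/r}$. For $\lambda_j=1/r$ and $t\ge0$, convexity gives equality. Theorem 1 now yields part (a).

For part (b), we first show that $D_\lambda(t)=\Theta(t^{-\alpha})$ for large $t$ with $\lceil4t\rceil\le r$. With $k=\lceil4t\rceil$, the lower bound is $D_\lambda(t)\ge(k-2t)\lambda_k$. For the upper bound, take $k=\lfloor2t/(1+\alpha)\rfloor$ and $t_j=\frac{1+\alpha}2\log(k/j)$ for $j\le k$. These rates sum to at most $t$ and give distortion $k\lambda_k+\sum_{j>k}\lambda_j=O(k^{-\alpha})$.

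Both rates in Theorem 1 are $\Theta(\log R)$ in the stated range, and $\mathcal I=\Theta(1)$ by Equation (15). This gives the estimate for $\mathrm{Sh}_R$.

Finally, $\sum_{j>R}\lambda_j=O(R^{-\alpha})$, which bounds GWT. Separate heads using the first $R$ coordinates of $x_y$ are exact on contexts with $j\le R$. On the remaining contexts, the uniform prediction has bounded loss. This bounds $\mathrm{App}_R(\phi_0)$. □

## D.2 Proof of Proposition 3

**Weak-signal reduction.** Take finitely many last-level parents, equally likely and independent of the context. Give each a $B\times r$ matrix $X_p$ with centered columns and unit Frobenius norm. The context $(j,\sigma)$ is uniform on $[r]\times\{\pm1\}$, and the logits are $\sigma\beta X_p\mathbf e_j$. Then $\mathrm{GWT}(r)=0$.

Let $\beta\to0$ with these matrices fixed. It suffices to consider predictors with loss at most $\mathcal I=O(\beta^2)$. By Pinsker's inequality, all their last-level probabilities are $(1+O(\beta))/B$, uniformly over predictors. Their centered logits lie in translates of one subspace $E\subseteq\mathbf 1^\perp$ of dimension at most $R$. The true logits have mean zero, so translation cannot reduce their mean squared distance to $E$. Equations (7) and (8) give

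$$\liminf_{\beta\to0}\ \min_{\phi'}\frac{\mathrm{Sh}_R(\phi')}{\mathcal I}\ \ge\ \min_E\ \operatorname*{avg}_p\ \min_\pi\|(I-\Pi_E)\pi X_p\|_F^2,\tag{19}$$

where $\pi$ ranges over row permutations. It remains to bound the right side and choose $\beta$ small.

**Part (a).** Use depth two, $r=1$, and $n=\lfloor\log_4B\rfloor$ parents $p=0,\dots,n-1$. Let the unit vector $X_p$ have $2\cdot4^p$ nonzero entries of equal magnitude, half of each sign. For any permutations,

$$|\langle\pi_pX_p,\pi_{p'}X_{p'}\rangle|\le2^{-|p-p'|}.$$

The Gram matrix has norm at most 3. Hence $\sum_p\|\Pi_E\pi_pX_p\|^2\le3R$, and the right side of Equation (19) is at least $1-3R/n$.

**Part (b).** Use $B^{m-1}$ parents, with independent $X_p$ uniform on the unit sphere of centered matrices. We may assume $\dim E=R$. Put $a=(B-1)r/2$.

For fixed $E$ and $\pi$, the residual has the law of $U/(U+U')$, where $U,U'$ are independent Gamma variables of shapes $da$ and $(1-d)a$. With $s=(d-x)/(x(1-x))$, Markov's inequality gives

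$$\mathbb P\Big(\frac U{U+U'}\le x\Big)\le\mathbb E\,e^{-s((1-x)U-xU')}=e^{-a\,\mathrm{kl}(d\|x)}.$$

A union bound over the $B!$ permutations shows that the minimum residual has expectation at least $f$. This minimum is bounded and 1-Lipschitz in $\Pi_E$ for the operator norm, and the projections form a compact set. The law of large numbers therefore holds uniformly in $E$. For large $m$, some realization makes the right side of Equation (19) at least $f-\eta/2$. □
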